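# SHARP EVALUATION EXPONENTS FOR DETERMINISTIC METHODS ON CONVEX CONSTRAINED EQUATIONS WITH MONOTONE ELEMENTS OF FIXED SIZE

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* Primary: 65H10, 47H05, 90C60.

*Key words and phrases.* Nonlinear equations, monotone mapping, convex constraints, derivative-free method, partial separability, evaluation complexity.

**Abstract.** In this paper, we determine how many evaluations a deterministic method needs to solve a convex constrained equation whose mapping is a sum of monotone Lipschitz elements, each depending on $d\ge2$ known linear forms. One evaluation returns the value of every element at one point, and other computation is not charged. Let $\Lambda=LR/\varepsilon$, where $L$ is the normalized Lipschitz constant of the elements, $R$ bounds the distance to a solution and $\varepsilon$ is the required residual. For fixed $d$, the answer is $\Lambda^{2(d-1)/(d+1)}$ with constraints and $\Lambda^{(d-1)/(d+1)}$ without them, up to factors polylogarithmic in $\Lambda$ and the number of elements. The bounds for unstructured mappings are $\Lambda^2$ and $\Lambda$. Our lower bounds hold for systems of polynomial size in which every element involves at most $d$ unknowns and every unknown occurs in at most four elements. In the constrained case, a single half-space suffices.

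## 1. Introduction.

Consider a closed convex set $\Omega\subseteq\mathbb R^n$ and a mapping $T:\mathbb R^n\to\mathbb R^n$ that is monotone, meaning that $\langle T(w)-T(v),w-v\rangle\ge0$ for all $w,v$. We study the cost of the problem
$$\text{find } w\in\Omega \text{ with } T(w)=0. \tag{1}$$
A point $w\in\Omega$ with $\|T(w)\|\le\varepsilon$ is called an $\varepsilon$-solution. If $T$ is $L$-Lipschitz and a solution lies within distance $R$ of the starting point $w_0$, we put $\Lambda=LR/\varepsilon$.

Most derivative-free methods for (1) descend from the hyperplane projection of Solodov and Svaiter [18] and its constrained version [20]. With the residual direction and a fixed step, the usual Fejér estimate gives an $\varepsilon$-solution after $O(\Lambda^2)$ evaluations. Much later work aims to lower the count. Gao and He [9] proposed a three-term direction, Ibrahim, Kumam, Sun, Chaipunya and Abubakar [11] added an inertial step, and complexity bounds for a subspace inertial method appear in [12]. When $\Omega=\mathbb R^n$, anchoring reduces the count to $O(\Lambda)$, which is optimal for unstructured mappings [4, 21].

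Large systems usually do have structure. Seven of the eight test problems in [11] are diagonal or tridiagonal, and the reported iteration counts are small even for $n=10^5$. The classical model of such structure is the partial separability of Griewank and Toint [10], applied to equations in [19]:
$$T(w)=\sum_{e=1}^m U_e^\top T_e(U_ew),\qquad U_e\in\mathbb R^{d\times n},\qquad \sum_{e=1}^mU_e^\top U_e\preceq I. \tag{2}$$
The matrices $U_e$ are known. The elements $T_e:\mathbb R^d\to\mathbb R^d$ are black boxes, which we take to be monotone and $L$-Lipschitz. The last condition in (2) is a normalization that makes $T$ itself $L$-Lipschitz.

The lower bound of [21] does not apply to (2). Its hard problems are affine, and affine elements are identified by $d+1$ evaluations, in the spirit of [3]. For gradients of convex functions, Dong, Jiang, Lee, Padmanabhan and Ye [5] showed that nearly linearly many single-element queries suffice. They choose these queries one after another, so their result does not give a small number of evaluations of the whole system. We know of no published result that determines this number for (2).

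Motivated by the question behind [11], namely how far derivative-free methods for (1) can be sped up, we settle it for the class (2). Fix $d\ge 2$ and put
$$\alpha=\frac{d-1}{d+1}.$$
Count one evaluation each time every element is evaluated once. We prove that the best deterministic method needs $\Lambda^{2\alpha}$ evaluations for (1), and $\Lambda^{\alpha}$ evaluations when $\Omega=\mathbb R^n$, up to factors polylogarithmic in $m\Lambda$ (Theorems 3.6 and 4.6). For elements of two variables, coupled in any pattern, the exponents are $2/3$ and $1/3$ instead of $2$ and $1$. The lower bounds cover every deterministic choice of directions, inertial terms and finite-difference Newton steps. The upper bounds concern evaluations only, since our method solves large auxiliary convex programs.

Several tools are borrowed. Our method convexifies the graph of each element as Fitzpatrick did [8], and cuts element by element as in projective splitting [6]. It uses multiplicative weights [13], increasing budgets as in online covering [1], and proximal regularization [17]. The lower bound uses Minty's transform [14], the wave variables of network theory [7], a resisting oracle [15] and pointer chasing [16]. The main new steps are the radial sampling inequality of Lemma 3.1, the elimination argument built on it, and the circuits of Lemmas 4.3–4.5.

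Section 2 presents the algorithm and Section 3 derives the upper bounds. Section 4 constructs problems on which no deterministic method does substantially better.

## 2. Preliminaries and algorithm.

We first fix the model and one inequality. Throughout, $d\ge2$. The constants $c,C$ and those in $O(\cdot)$ depend only on $d$.

**Definition 2.1.** An *evaluation* consists in choosing $x_1,\dots,x_m\in\mathbb R^d$ and receiving $T_1(x_1),\dots,T_m(x_m)$. A *deterministic method* is given $(U_e)$, $\Omega$, $w_0$, $L$, $R$ and $\varepsilon$. Each of its evaluations, and its output, is a function of these data and the earlier answers.

For $a,b\ge0$, let $\operatorname{kl}(a,b)=a\ln(a/b)-a+b\ge0$, with $\operatorname{kl}(0,b)=b$. We need the following form of the three-point inequality [2].

**Lemma 2.2.** *Let $\mathcal C$ be a convex set of pairs $(w,u)$ with $u\ge0$, and let $G(w,u)-\frac\mu2\|w\|^2$ be finite and convex. Put $\Delta(u,v)=\sum_i c_i\operatorname{kl}(u_i,v_i)$ with $c_i>0$, and fix $v>0$. If $(w^+,u^+)$ minimizes $G+\Delta(\cdot,v)$ over $\mathcal C$, then for all $(w,u)\in\mathcal C$,*
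$$G(w^+,u^+)+\tfrac\mu2\|w-w^+\|^2+\Delta(u,u^+)\le G(w,u)+\Delta(u,v).$$

*Proof.* The one-sided derivative of the objective at $(w^+,u^+)$ toward $(w,u)$ is nonnegative. In particular, $u_i^+>0$ whenever $u_i>0$. The derivative of $\Delta(\cdot,v)$ equals $\Delta(u,v)-\Delta(u,u^+)-\Delta(u^+,v)$. That of $G$ is at most $G(w,u)-G(w^+,u^+)-\frac\mu2\|w-w^+\|^2$. ∎

We shall reduce (1) to the equation
$$T(w)+\nabla\varphi(w)=0, \tag{3}$$
where $\varphi$ is a known differentiable $\mu$-strongly convex function. Write $w^*$ for its unique solution and $\varphi^*$ for the conjugate of $\varphi$. The algorithm below treats the normalized situation
$$L=1,\qquad T_e(0)=0,\qquad \|w^*\|\le1,\qquad \langle T(w^*),w^*\rangle\le\delta^2,\qquad 0<\mu\le\delta^2, \tag{4}$$
where $1/\delta$ is a positive integer. Theorem 3.5 will show how to reach this situation.

Let $h$ be the largest integer power of $2$ such that $\tau:=4dh\le\mu/(128m)$. Put
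$$\nu=\frac{\tau}{28d^2(1+2/h)^{2d}},\qquad \ell=1+\ln\frac1\nu,\qquad B=12(\ell+1),\qquad K=\Big\lceil 832(d+3)(\ell+1)^2\frac{\delta^2}{\mu}\Big\rceil .$$
For $z=(x,y)\in\mathbb R^d\times\mathbb R^d$, define
$$J(z)=\langle x,y\rangle,\qquad \omega(z)=2J(z)+d\delta^2\|x\|^2+5\tau .$$
Monotonicity of $T_e$ says that $J(g-g')\ge0$ for any two points $g,g'$ of its graph.

The algorithm keeps weights on candidates for $z_e^*=(U_ew^*,T_e(U_ew^*))$. It removes weight from candidates that are incompatible with a newly evaluated graph point.

**Algorithm 2.3.** (Elementwise Elimination Algorithm)

**(Step 0)** Evaluate every element at $0$ and at the points $2^{-j}u$, where $0\le j\le\log_2(1/h)$, $u\in(\delta\mathbb Z)^d$ and $\|u\|_\infty=1$. Call $z=(x,y)$ *admissible for $e$* if $\|x\|_\infty\le1$, $\|y\|\le\sqrt d$, and $J(z-g)\ge-\tau$ for all these sampled graph points $g$ of $T_e$. Let $Z_e$ be the set of admissible points of $(h\mathbb Z)^{2d}\cap[-1,1]^{2d}$. Set $\tilde\pi_e^0(z)=\nu$ for $z\in Z_e$, $\rho_e^0=\tau$ and $k=1$.

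**(Step 1)** Let $\mathcal C$ consist of the triples $(w,\pi,\rho)$ in which each $\pi_e$ is a probability vector on $Z_e$, its mean $\bar z_e=(\bar x_e,\bar y_e)$ satisfies $\bar x_e=U_ew$, and $\rho_e\ge\sum_z\pi_e(z)\omega(z)$. Put
$$G(w,\pi)=\sum_{e}\sum_{z\in Z_e}\pi_e(z)J(z)+\varphi(w)+\varphi^*\Big(-\sum_eU_e^\top\bar y_e\Big).$$
Let $(w_k,\pi^k,\rho^k)$ minimize over $\mathcal C$ the function
$$G(w,\pi)+\sum_e\Big[B\operatorname{kl}(\rho_e,\rho_e^{k-1})+\sum_{z\in Z_e}\big(\omega(z)+6\rho_e^{k-1}\big)\operatorname{kl}\big(\pi_e(z),\tilde\pi_e^{k-1}(z)\big)\Big].$$

**(Step 2)** For each $e$, let $\bar z_e$ be the mean of $\pi_e^k$ and put $\psi_e(s)=\langle\bar x_e,T_e(s\bar x_e)\rangle$. By bisection, find the least $s\in h\mathbb Z\cap[0,1]$ with $\psi_e(s)\ge J(\bar z_e)$, taking $s=1$ if there is none. Put $g_e=(s\bar x_e,T_e(s\bar x_e))$.

**(Step 3)** Let $X_e=\{z\in Z_e:J(z-g_e)<-\tau\}$. Set $\tilde\pi_e^k(z)=\nu$ on $X_e$, and $\tilde\pi_e^k(z)=\pi_e^k(z)+\nu$ elsewhere.

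**(Step 4)** If $k=K$, return $(w_1+\dots+w_K)/K$. Otherwise increase $k$ by one and return to Step 1.

**Remark 1.** Each $\psi_e$ is nondecreasing, and the $m$ bisections run simultaneously. Since $\ell=O(\ln(2m/\mu))$, the number of evaluations is
$$O\big((\delta^{1-d}+\delta^2/\mu)\ln^3(2m/\mu)\big). \tag{5}$$

**Remark 2.** The origin is a sampled graph point, so admissible points satisfy $J(z)\ge-\tau$. Hence
$$3\tau+d\delta^2\|x\|^2\le\omega(z)\le4d^2. \tag{6}$$
Step 1 gives $\rho_e^k=\max\{\rho_e^{k-1},\sum_z\pi_e^k(z)\omega(z)\}$. Thus $\rho_e^k$ is nondecreasing in $k$ and at most $4d^2$.

## 3. Convergence analysis.

The standing assumptions are as follows.

**(A1)** Problem (1) has a solution $w^\dagger$ with $\|w^\dagger-w_0\|\le R$.

**(A2)** $T$ has the form (2), and every $T_e$ is monotone and $L$-Lipschitz.

Lemmas 3.1–3.4 assume (A2) and (4). The first shows that two admissible points can violate monotonicity only slightly, although each ray was sampled only at dyadic radii.

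**Lemma 3.1.** *If $z$ and $z'$ are admissible for $e$, then $J(z-z')\ge-\omega(z)-\omega(z')$.*

*Proof.* Write $z=(x,y)$, $z'=(x',y')$ and $u=x+x'$. We use the identity
$$J(z-z')=2J(z)+2J(z')-J(z+z'). \tag{7}$$
If $\|u\|_\infty<2h$, then $J(z+z')\le\tau$. So $J(z-z')\ge-5\tau$, which suffices by (6).

Otherwise, choose $s\in(\frac14,\frac12]$ such that $\|su\|_\infty$ is one of the sampled radii. Round each coordinate of $u/\|u\|_\infty$ at random, without bias, to an adjacent point of $\delta\mathbb Z$. Coordinates equal to $\pm1$ do not move. This gives a random sampled graph point $g=(x_g,y_g)$ with
$$\mathbb Ex_g=su,\qquad \mathbb E\|x_g-su\|^2\le\tfrac d4\delta^2s^2\|u\|^2 .$$
By Lipschitz continuity,
$$v:=\mathbb EJ(g)-s\langle u,\mathbb Ey_g\rangle=\mathbb E\langle x_g-su,\,y_g-T_e(su)\rangle\le\tfrac d2\delta^2s^2(\|x\|^2+\|x'\|^2).$$
Taking the expectation of $J(z-g)+J(z'-g)\ge-2\tau$ gives
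$$sJ(z+z')\le J(z)+J(z')+2\tau+\frac vs-\Big(\frac1s-2\Big)\mathbb EJ(g).$$
Here $J(g)\ge0$, $2\le1/s<4$ and $J(z)+J(z')+2\tau\ge0$. Therefore
$$J(z+z')\le4J(z)+4J(z')+8\tau+\tfrac d2\delta^2(\|x\|^2+\|x'\|^2),$$
and (7) completes the proof. ∎

**Lemma 3.2.** *There is a triple $(w^*,\pi^*,\rho^*)\in\mathcal C$ with $G(w^*,\pi^*)=0$ and $\sum_e\rho_e^*\le(d+3)\delta^2$, such that $\pi_e^*$ vanishes on every set $X_e$ formed in Step 3.*

*Proof.* Let $\pi_e^*$ be the law of the point obtained from $z_e^*$ by rounding its $2d$ coordinates to adjacent points of $h\mathbb Z$, independently and without bias. Put $\rho_e^*=\sum_z\pi_e^*(z)\omega(z)$.

If $z$ is in the support of $\pi_e^*$ and $g$ is a graph point with $\|x_g\|_\infty\le1$, then
$$J(z-g)\ge J(z_e^*-g)-4dh\ge-\tau.$$
So $z\in Z_e$, and $z$ never belongs to $X_e$.

By independence, $\sum_z\pi_e^*(z)J(z)=J(z_e^*)$, and these numbers add up to $\langle T(w^*),w^*\rangle$. Since $\nabla\varphi(w^*)=-T(w^*)$, the Fenchel equality gives $G(w^*,\pi^*)=0$. Finally, rounding increases the mean of $d\delta^2\|x\|^2$ by at most $d^2h^2/4\le\tau$. Thus (4) gives $\sum_e\rho_e^*\le2\delta^2+d\delta^2+6m\tau\le(d+3)\delta^2$. ∎

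In particular, $\mathcal C$ is nonempty. The objective in Step 1 is continuous and coercive on $\mathcal C$, so the algorithm is well defined. The next lemma shows that a negative value of $G$ forces a proportional amount of weight to be removed.

**Lemma 3.3.** *At every iteration,*
$$G(w_k,\pi^k)\ge-m\tau-\sum_e\sum_{z\in X_e}\big(\omega(z)+6\rho_e^k\big)\pi_e^k(z).$$

*Proof.* Fix $e$, omit the indices, and let $z,z'$ be independent with law $\pi$. By Lemma 3.1,
$$2\mathbb EJ(z)-2J(\bar z)=\mathbb EJ(z-z')\ge-2\rho.$$
Since $2J\le\omega$, this gives $J(\bar z)\le\frac32\rho$.

The function $\psi$ is $d$-Lipschitz and $\psi(0)=0$. The choice of $s$ in Step 2 therefore gives
$$J(\bar z-g)=(1-s)\big(J(\bar z)-\psi(s)\big)\le0,\qquad J(g)=s\psi(s)\le\tfrac32\rho+\tau .$$
By (6) and Jensen's inequality, $d\delta^2\|\bar x\|^2\le\rho-3\tau$. Hence $\omega(g)\le4\rho+4\tau\le6\rho$.

The graph point $g$ is admissible. Using Lemma 3.1 on $X$, and the definition of $X$ elsewhere, we get
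$$\mathbb EJ(z)-J(\bar z)=\mathbb EJ(z-g)-J(\bar z-g)\ge-\tau-\sum_{z\in X}(\omega(z)+6\rho)\pi(z).$$
By the Fenchel inequality, $G(w_k,\pi^k)$ is at least the sum over $e$ of the left-hand sides. ∎

**Lemma 3.4.** *The output of Algorithm 2.3 lies within distance $1/4$ of $w^*$.*

*Proof.* Define
$$\Phi_k=\sum_e\Big[B\operatorname{kl}(\rho_e^*,\rho_e^k)+\sum_z\big(\omega(z)+6\rho_e^k\big)\operatorname{kl}\big(\pi_e^*(z),\tilde\pi_e^k(z)\big)\Big].$$
Let $\Phi_k'$ be the same expression with $\rho_e^{k-1}$ and $\pi_e^k$ replacing $\rho_e^k$ and $\tilde\pi_e^k$ in the inner sum only. Lemmas 2.2 and 3.2 give
$$G(w_k,\pi^k)+\tfrac\mu2\|w_k-w^*\|^2+\Phi_k'\le\Phi_{k-1}. \tag{8}$$

Since $\pi_e^*$ vanishes on $X_e$,
$$\operatorname{kl}\big(\pi_e^*(z),\tilde\pi_e^k(z)\big)\le\operatorname{kl}\big(\pi_e^*(z),\pi_e^k(z)\big)-\pi_e^k(z)\mathbf 1_{X_e}(z)+\nu .$$
The choices of $\nu$ and $\ell$ ensure that
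$$\nu\sum_z\big(\omega(z)+6\rho_e^{k-1}\big)\le\tau,\qquad \sum_z\operatorname{kl}\big(\pi_e^*(z),\tilde\pi_e^k(z)\big)\le\ell.$$
Put $r_k=\sum_e(\rho_e^k-\rho_e^{k-1})$. These inequalities and Lemma 3.3 yield
$$\begin{aligned}\Phi_k&\le\Phi_k'-\sum_e\sum_{z\in X_e}\big(\omega(z)+6\rho_e^{k-1}\big)\pi_e^k(z)+m\tau+6\ell r_k\\ &\le\Phi_k'+G(w_k,\pi^k)+2m\tau+\tfrac B2r_k .\end{aligned}$$

Combine this with (8) and sum over $k$. Because $\operatorname{kl}(a,b)\ge b/2-a$, we have $\Phi_K\ge\frac B2\sum_kr_k-B\sum_e\rho_e^*$. It follows that
$$\frac\mu2\sum_{k=1}^K\|w_k-w^*\|^2\le\Phi_0+B\sum_e\rho_e^*+2Km\tau .$$
From $3\tau\le\rho_e^*\le4d^2$ we obtain $\Phi_0\le(B\ell+3\ell+1)\sum_e\rho_e^*$. The right-hand side above is therefore at most
$$13(\ell+1)^2(d+3)\delta^2+2Km\tau\le K\mu/32 .$$
The claim follows from the convexity of the squared norm. ∎

**Theorem 3.5.** *Let (A2) hold, let $\varphi$ be known, differentiable and $\mu$-strongly convex, and let $\kappa=L/\mu\ge1$. Given $w$ and $R\ge\|w-w^*\|$, a deterministic method finds a point within distance $R/2$ of the solution $w^*$ of (3) with $O(\kappa^\alpha\ln^3(2m\kappa))$ evaluations.*

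*Proof.* Scale so that $L=1$, and let $E(\kappa)$ denote the number of evaluations required. The map $w\mapsto(I+\mu\nabla\varphi)^{-1}(w-\mu T(w))$ fixes $w^*$ and has Lipschitz constant at most $(1+\mu^2)^{-1/2}$. Hence $E(\kappa)=O(\kappa^2)$, which settles bounded $\kappa$.

For large $\kappa$, put $1/\delta=\lceil\kappa^{1/(d+1)}\rceil$ and $\kappa'=\delta^{-2}$, so that $\kappa'\le4\kappa^{2/3}\le\kappa/2$. Let $v^*$ solve (3) with $\varphi$ replaced by $\varphi+\frac{\delta^2}2\|\cdot-w\|^2$. By monotonicity,
$$0\le\langle T(v^*)-T(w^*),v^*-w^*\rangle\le\delta^2\langle w-v^*,v^*-w^*\rangle\le\tfrac14\delta^2R^2 .$$
In particular, $\|w-v^*\|\le R$ and $\|v^*-w^*\|\le R$.

Applying the method recursively $\lceil\log_2(4\kappa')\rceil$ times, with condition number $\kappa'$, we find $v$ with $\|v-v^*\|\le\delta^2R/4$. Then
$$\|v-w^*\|\le2R,\qquad \langle T(v)-T(w^*),v-w^*\rangle\le\delta^2R^2 .$$
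Replace $T_e(x)$ and $\varphi(u)$ by
$$\frac{T_e(U_ev+2Rx)-T_e(U_ev)}{2R}\qquad\text{and}\qquad\frac{\varphi(v+2Ru)}{4R^2}+\frac{\langle T(v),u\rangle}{2R}.$$
The new problem has the solution $(w^*-v)/(2R)$ and satisfies (4). Lemma 3.4 now gives the required point.

By (5),
$$E(\kappa)\le\lceil\log_2(4\kappa')\rceil E(\kappa')+C\kappa^\alpha\ln^3(2m\kappa).$$
Since $\alpha>0$, we have $\lceil\log_2(4\kappa')\rceil(\kappa')^\alpha\le\kappa^\alpha/2$ for large $\kappa$. The bound follows by induction. ∎

**Theorem 3.6.** *Let (A1)–(A2) hold and let $\Lambda\ge1$. A deterministic method finds an $\varepsilon$-solution of (1) with $O(\Lambda^{2\alpha}\ln^4(2m\Lambda))$ evaluations. If $\Omega=\mathbb R^n$, then $O(\Lambda^{\alpha}\ln^4(2m\Lambda))$ evaluations suffice.*

*Proof.* Scale so that $L=R=1$ and $w_0=0$. Take $\varphi(w)=\frac\mu2\|w\|^2+\frac12\operatorname{dist}(w,\Omega)^2$, and put $r=w^*-P_\Omega(w^*)$, where $P_\Omega$ is the projection onto $\Omega$. Then $T(w^*)+\mu w^*+r=0$. Taking the inner product with $w^*-w^\dagger$ gives
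$$\mu\langle w^*,w^*-w^\dagger\rangle+\|r\|^2\le0 .$$
Hence $\|w^*\|\le1$ and $\|r\|^2\le\mu/4$. Any $w$ with $\|w-w^*\|\le\varepsilon/2$ therefore satisfies
$$\|T(P_\Omega(w))\|\le\mu+2\|r\|+\varepsilon/2 .$$
This is at most $\varepsilon$ for $\mu=\varepsilon^2/9$. If $\Omega=\mathbb R^n$, then $r=0$ and $\mu=\varepsilon/2$ suffices. Such a point $w$ is obtained by applying Theorem 3.5 $\lceil\log_2(2/\varepsilon)\rceil$ times. ∎

## 4. Worst-case problems.

In this section we show that both exponents are sharp. A table of $q$ bits can be hidden in one element so that each evaluation reveals one bit. The difficulty is that the bit then affects only a part of the signal of size about $q^{-1/(d-1)}$. We build circuits that recover the rest of the signal almost without loss and use it again.

Throughout, $q=2^b$ is sufficiently large in terms of $d$.

### 4.1. From circuits to equations.

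Choose unit vectors $u_i\in\mathbb R^d_+$, $i\in\{0,1\}^b$, at mutual distance at least $16\sigma$, where $\sigma=c\,q^{-1/(d-1)}\le1/8$. Coordinates will be called *wires*, and $p_+$ denotes the positive part of a vector $p$. A *gate* is one of the following maps:

- the identity on one wire, or a rotation of two wires by an angle in $[-\pi/2,\pi/2]$;
- the *merge* $p=(p_1,p_2)\mapsto(\|p_+\|,0)$;
- the *split* $(p_1,p_2)\mapsto((p_1)_+,(-p_1)_+)$;
- the *table gate* of a table $\xi:\{0,1\}^b\to\{0,1\}$, which acts on $d$ wires. Writing $p_+=ru$ with $r\ge0$ and $\|u\|=1$, it is
$$\Psi(p)=r\big(\cos\beta(u),\sin\beta(u),0,\dots,0\big),\qquad \beta(u)=\sum_i(-1)^{\xi(i)}\big(\sigma-\tfrac18\|u-u_i\|\big)_+ .$$

**Lemma 4.1.** *Every gate $\Psi$ is positively homogeneous and nonexpansive, and $F=2(I+\Psi)^{-1}-I$ is monotone and $8$-Lipschitz. For a table gate, the value $F(x)$ depends on at most one entry of the table, and the index of that entry is determined by $x$ alone. We say that $x$ reads this entry. Unless $x$ reads an entry equal to $1$, the second coordinate of $\Psi((I+\Psi)^{-1}x)$ is nonnegative.*

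*Proof.* The summands of $\beta$ are nonzero on disjoint balls, so $\beta$ is $\frac18$-Lipschitz. The identity
$$\|ru-r'u'\|^2=(r-r')^2+rr'\|u-u'\|^2$$
shows that a table gate is nonexpansive. It also shows that the gate differs from $\Psi_0(p)=(\|p_+\|,0,\dots,0)$ by a $\frac14$-Lipschitz map. The other gates are clearly nonexpansive.

The Jacobians of $\Psi_0$, of merges, of splits and of the permitted rotations have symmetric part at least $-\frac12I$ almost everywhere. Thus $I+\Psi$ is $\frac14$-strongly monotone for every gate, and it is a bijection with $4$-Lipschitz inverse. Since $F(p+\Psi(p))=p-\Psi(p)$, the map $F$ is monotone and $8$-Lipschitz.

Let $V_i$ be the set of $p$ with $p_+\neq0$ and $\|u-u_i\|<8\sigma$. Let $\Psi^i$ be the map obtained by keeping only the $i$-th summand of $\beta$. The bijections $I+\Psi^i$ and $I+\Psi_0$ agree outside $V_i$, and $\Psi=\Psi^i$ on $V_i$. Hence $(I+\Psi)V_i=(I+\Psi_0)V_i$, whatever the table is. A point of this set reads $\xi(i)$, and a point outside all these sets reads nothing. The last assertion follows from the sign of $\beta$ on $V_i$. ∎

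A *circuit* of depth $D$ is a sequence of layers $\Psi_1,\dots,\Psi_D:\mathbb R^W\to\mathbb R^W$, each a direct sum of gates. Its *run* on a unit vector $\iota$ is given by $a_0^*=\iota$ and $a_t^*=\Psi_t(a_{t-1}^*)$.

Put $F_t=2(I+\Psi_t)^{-1}-I$. For $w=(a_0,\dots,a_D,x_1,\dots,x_D)$, define the blocks of $T(w)$ by
$$\begin{aligned}T_{x_t}&=F_t(x_t)+a_t-a_{t-1}, & T_{a_t}&=a_{t-1}-x_t+x_{t+1}-a_{t+1}\quad(0<t<D),\\ T_{a_0}&=a_0-2\iota+x_1-a_1, & T_{a_D}&=a_{D-1}-x_D+a_D .\end{aligned}$$
Also put $f_0=\iota$, $f_t=\frac12(x_t-a_{t-1}+a_t)$ and $p_t=(I+\Psi_t)^{-1}x_t$.

**Lemma 4.2.** *This mapping satisfies (A2) with $L=32$. Each element involves at most $d$ unknowns, and each unknown occurs in at most four elements. There is a zero $w^\dagger$ of $T$ with $\|w^\dagger\|\le\sqrt{6D}$, at which $f_t=a_t^*$. For every $w$,*
$$p_t=f_{t-1}+\tfrac12(T_{a_{t-1}}+T_{x_t}),\qquad f_t=\Psi_t(p_t)+\tfrac12T_{x_t}. \tag{9}$$

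*Proof.* Each gate contributes its map $F$. On each wire, the pairs $(a_{t-1},x_t)$, $(x_t,a_t)$ and $(a_t,a_{t-1})$ each contribute the skew map $(s,s')\mapsto(s',-s)$. The terms $a_0-2\iota$ and $a_D$ contribute monotone maps of one variable.

Let $U_e$ be one half of the corresponding coordinate selection, padded with zero rows. Replace each contributed map $F_e$ by $T_e(x)=2F_e(2x)$, extended by zero. This gives (2) with $L=32$.

The point with $a_t=a_t^*$ and $x_t=a_{t-1}^*+a_t^*$ is a zero of $T$, and $\|a_t^*\|\le1$ for all $t$. Finally, (9) follows by substitution from $p_t=\frac12(x_t+F_t(x_t))$ and $\Psi_t(p_t)=\frac12(x_t-F_t(x_t))$. ∎

### 4.2. Building blocks.

We say that a circuit *maps $v$ to $v'$* if its output wires carry $v'$ when its input wires start with $v$ and all other wires start with zero. This input-output map is positively homogeneous and nonexpansive. We write $\mathbf e_j$ for the unit vector on wire $j$. All circuits below have a number of wires polynomial in $q$.

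We use three elementary operations.

(i) Any orthogonal map of two wires takes $O(1)$ gates. A sign change is a rotation by $\pi$ together with an unused wire.

(ii) Any $N$ wires can be *collected* onto one wire carrying their Euclidean norm, in depth $O(\ln 2N)$. Split each wire and apply a binary tree of merges.

(iii) Given vectors $v_i\in\mathbb R_+^Y$ with $\|v_i\|\le1$, for $i\in X$, one circuit of depth $O(\ln(2|X||Y|))$ maps every $\mathbf e_i$ to $v_i$. A tree of rotations distributes wire $i$ over wires $(i,y)$ and one spare wire. Then, for each $y$, a tree of merges combines the wires $(i,y)$. On these inputs the total norm over all wires is preserved.

**Lemma 4.3.** *There is a circuit of depth $O(b)$, containing one table gate, that maps*
$$\mathbf e_i\ \longmapsto\ \sqrt{1-\theta^2}\,\mathbf e_*+\theta\,\mathbf e_{i,\xi(i)}\qquad(i\in\{0,1\}^b)$$
*for every table $\xi$. The number $\theta\in[\sigma/8,\sigma]$ and all other gates are independent of $\xi$.*

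*Proof.* Put $\gamma=(6b)^{-1/2}$, and choose an acute angle $\phi$ with $\sin\phi=b^{-1/2}$. Give each nonempty binary word of length at most $b$ two control wires.

By (iii), send $\mathbf e_i$ to the vector with $u_i/\sqrt2$ on the table gate, and with $\sqrt2\gamma$ and $\gamma\cos\phi$ on the two control wires of each nonempty prefix of $i$. Its squared norm is at most $\frac12+3b\gamma^2=1$. After the table gate, its second wire carries $(-1)^{\xi(i)}\sin\sigma/\sqrt2$. Call this the signal wire of the empty word.

We now move the signal down the tree of words. Suppose that the signal wire of a proper prefix $y$ of $i$ carries $\zeta$, where $|\zeta|\le\sigma\le\gamma\sin\phi$. Let $\eta=1$ or $-1$ according as the next bit of $i$ is $0$ or $1$. Apply the following gates.

1. Rotate the first control wires of $y0$ and $y1$ by $\pi/4$, so that one of them carries $\eta\gamma$.
2. Rotate that wire with the signal wire, so that the latter carries $\zeta\cos\phi+\eta\gamma\sin\phi$. This number has sign $\eta$.
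3. Split it onto the signal wires of $y0$ and $y1$. The correct child receives $\eta\zeta\cos\phi+\gamma\sin\phi$, and the other receives zero.
4. Rotate each child's signal wire with its second control wire. The correct child then carries
$$\cos\phi\,(\eta\zeta\cos\phi+\gamma\sin\phi)-\sin\phi\,\gamma\cos\phi=\eta\zeta\cos^2\phi .$$

These gates do not depend on $i$, and we apply them to all words of one length in parallel. Words that are not prefixes of $i$ receive zero signal.

In the end, the signal wire of $i$ carries $(-1)^{\xi(i)+i_1+\dots+i_b}\theta$, where $\theta=(1-1/b)^b\sin\sigma/\sqrt2$. A last split, with suitably labelled outputs, produces $\theta\mathbf e_{i,\xi(i)}$. Every gate has preserved the total norm. Collecting all remaining wires onto $*$ therefore gives $\sqrt{1-\theta^2}$. ∎

The wire $*$ no longer records $i$. To recover the lost information, we send a point through the tables of all lines that contain it.

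Let $S=\mathbb F_q^6$, identified as an additive group with $\{0,1\}^H$, where $H=6b$. Each point of $S$ lies on $M=(q^6-1)/(q-1)$ affine lines. Label the $q$ points of each line by $\{0,1\}^b$.

**Lemma 4.4.** *A circuit of depth $O(b)$ without table gates maps $M^{-1/2}\sum_{l\ni s}\mathbf e_l$ to $\sqrt{1-1/M}\,\mathbf e_s$ for every $s\in S$. Here $l$ ranges over affine lines.*

*Proof.* For each direction $v$, apply the fast Walsh–Hadamard transform to the wires indexed by $S/\mathbb F_qv$. This places $\chi(s)(Mq^5)^{-1/2}$ on a wire $(v,\chi)$, for each character $\chi$ of $S$ that is trivial on $\mathbb F_qv$.

The character $s\mapsto(-1)^{\operatorname{Tr}(a\cdot s)}$ is trivial on $\mathbb F_qv$ exactly when $a\cdot v=0$. So each nontrivial character occurs for $(M-1)/q$ directions. For the trivial character, select any $(M-1)/q$ directions.

For each $\chi$, a tree of rotations concentrates these equal values into
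$$\chi(s)\sqrt{1-1/M}\;q^{-3}.$$
The inverse Walsh–Hadamard transform on $S$ completes the circuit. ∎

A *pass* is a circuit with one table gate for each line. In a sequence of $A$ passes, each point $s$ thus owns $AM$ table entries.

**Lemma 4.5.** *Let $A=\lceil8\theta^{-2}\ln q\rceil$ and $1\le j\le H$. There is a circuit of $A$ passes and depth $O(Ab)$, called a switch, with the following properties for every $s\in S$.*

*(a) If all entries of $s$ are $0$, it maps $\mathbf e_s$ to within $3q^{-2}$ of $\mathbf e_s$.*

*(b) If at least half of them are $1$, it maps $\mathbf e_s$ to within $3q^{-2}$ of $\mathbf e_{s'}$, where $s'$ is $s$ with bit $j$ changed.*

*Proof.* Each pass sends $\mathbf e_s$, with amplitude $M^{-1/2}$, into a copy of the circuit of Lemma 4.3 for each line through $s$. It applies Lemma 4.4 to the wires $*$. For each point, it then collects the recovered wire and that point's outputs labelled $0$. The result is the input of the next pass. Outputs labelled $1$ are kept aside.

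After the last pass, collect onto the output wire of each point its own continuing wire, together with all outputs labelled $1$ of the point that differs from it in bit $j$.

Suppose that a pass receives $\sqrt P\,\mathbf e_s$ and that a fraction $\lambda$ of the entries of $s$ in this pass equal $1$. It sets aside squared norm $P\theta^2\lambda$. It passes on a multiple of $\mathbf e_s$ with squared norm
$$P\big(1-\theta^2\lambda-(1-\theta^2)/M\big).$$
The final output is therefore $\sqrt{P_0}\,\mathbf e_s+\sqrt{P_1}\,\mathbf e_{s'}$ with $1-A/M\le P_0+P_1\le1$. Since $A\le q^3$ and $M\ge q^5$, we have $A/M\le q^{-2}$. In case (a), $P_1=0$. In case (b), $P_0\le e^{-A\theta^2/2}\le q^{-4}$. ∎

### 4.3. Application to lower bounds.

**Theorem 4.6.** *Let $d\ge2$, and let $\Lambda=LR/\varepsilon$ be sufficiently large in terms of $d$. There are $n,m\le\Lambda^{C}$, matrices $U_e$ and a half-space $\Omega$ with the following property, for $w_0=0$. Every deterministic method that finds an $\varepsilon$-solution of all problems with these data satisfying (A1)–(A2) makes at least*
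$$c\,\Lambda^{2\alpha}/\ln^6\Lambda$$
*evaluations on one of them. The same statement holds with $\Omega=\mathbb R^n$ and the bound $c\,\Lambda^{\alpha}/\ln^6\Lambda$. In both cases, each element involves at most $d$ unknowns and each unknown occurs in at most four elements.*

*Proof.* Fix a large integer $N$, and choose $q=2^b=O(N\ln N)$ with $q\ge8NH$.

*The circuit.* A *stage* consists of $H$ switches, one for each bit, in order. The circuit has input $\mathbf e_{s_0}$ for a fixed point $s_0$. It consists of $N$ stages followed by a *test* of $A_0=\lfloor\sigma^{-2}\rfloor$ passes.

A test pass uses (iii) to send $\mathbf e_s$ to $M^{-1/2}u_i$ on the table gate of each line through $s$, where $i$ is the label of $s$ on that line. The first wires of these gates go through Lemma 4.4 to the next pass. Their second wires are split at once. In pass $j$, a tree of merges then combines the negative parts onto a wire $o_j$. This tree has depth $O(b)$ and ends at a layer $t_j$, after which only identity gates act on $o_j$.

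The circuit has size polynomial in $N$, and its depth is
$$D=O(NHAb)=O(N^{1/\alpha}\ln^5N). \tag{10}$$
Let $T$ be the mapping of Lemma 4.2. Define the linear functional and the half-space
$$Q(w)=A_0^{-1/2}\sum_{j=1}^{A_0}(f_{t_j})_{o_j},\qquad \Omega=\{w:Q(w)\ge1/8\}.$$
Neither $\Omega$ nor the matrices $U_e$ depend on the tables.

*The adversary.* Consider a method that stops after $N-1$ evaluations with output $\hat w$. Add an $N$-th evaluation at the points $U_e\hat w$. By Lemma 4.1, each evaluation reads at most one entry of each table.

Call a point *heavy* in a switch, or in the test, if at least half of its entries there have been read. At most a fraction $N/q$ of each table is ever read. So at most a fraction $2N/q$ of the points are heavy in any switch or in the test.

A pair $(s,s')$ determines a route through a stage, which enters switch $j$ at the point $(s'_1,\dots,s'_{j-1},s_j,\dots,s_H)$. Call the pair *open* if none of these points is heavy in its switch. At most a fraction $2NH/q\le1/4$ of the pairs fail to be open.

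Call $s$ *good* for a stage if $(s,s')$ is open for more than half of all $s'$. Call it good for the test if it is not heavy there. For each stage, and for the test, at least half of the points are always good.

Before evaluation $k$, the adversary maintains the following:

- stages $1,\dots,k-1$ have been fixed;
- the point $s_{k-1}$ is good for stage $k$;
- every entry read in a later stage, or in the test, has been set to $0$.

On receiving the query, it chooses $s_k$ subject to two conditions. The pair $(s_{k-1},s_k)$ must have been open before this query. The point $s_k$ must be good for the next stage, or for the test if $k=N$, with this query counted. More than half of the points satisfy the first condition and at least half satisfy the second, so a choice exists.

It then fixes stage $k$. At each switch where the route changes a bit, it sets to $1$ all entries of the route's point that were unread before this query. All other entries of the stage are $0$. It answers the query using $0$ for every entry read beyond stage $k$.

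After evaluation $N$, it sets the unread test entries of $s_N$ to $1$, and all other test entries to $0$. The resulting mapping agrees with every answer given.

*The zero lies in $\Omega$.* By Lemma 4.5 and nonexpansiveness, the test receives a vector within $3NHq^{-2}\le1/q$ of $\mathbf e_{s_N}$. On the exact input $\mathbf e_{s_N}$, pass $j$ receives the amplitude
$$\big(\cos\sigma\sqrt{1-1/M}\big)^{j-1}\ge1-A_0(\sigma^2/2+1/M)\ge1/3 .$$
If a fraction $\lambda_j$ of the entries of $s_N$ in that pass equal $1$, then $o_j$ carries at least $\frac13\sqrt{\lambda_j}\sin\sigma\ge\frac13\lambda_j\sin\sigma$. The average of the $\lambda_j$ is at least $1/2$. Hence, for large $q$,
$$Q(w^\dagger)\ge\tfrac16\sqrt{A_0}\,\sin\sigma-1/q\ge1/8. \tag{11}$$

*The residual at the output.* Every test entry read at $\hat w$ equals $0$. By Lemma 4.1, at $\hat w$ the vector $\Psi_t(p_t)$ is nonnegative on the second wire of every table gate of the test. Thus its negative parts on these wires vanish.

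Apply (9) along the $O(b)$ layers from these wires to $o_j$, using the nonexpansiveness of the splits and merges. By the Cauchy–Schwarz inequality,
$$|(f_{t_j})_{o_j}|\le C\sqrt b\,\varepsilon_j ,$$
where $\varepsilon_j$ is the norm of the components of $T(\hat w)$ belonging to these layers and wires. These sets of components are disjoint for different $j$. Therefore
$$Q(\hat w)\le C\sqrt b\,\|T(\hat w)\|. \tag{12}$$
If $\hat w\in\Omega$, it follows that
$$\|T(\hat w)\|\ge c/\sqrt b. \tag{13}$$

For an arbitrary output $\hat w$, apply (9) over all layers. This gives $\|f_D-a_D^*\|\le\sqrt{2D}\,\|T(\hat w)\|$. Applying (9) along the idle wires $o_j$ bounds the norm of the vector $((f_D-f_{t_j})_{o_j})_j$ by the same quantity. Hence
$$|Q(\hat w)-Q(w^\dagger)|\le2\sqrt{2D}\,\|T(\hat w)\|.$$
Together with (11) and (12), this yields
$$\|T(\hat w)\|\ge c/\sqrt D. \tag{14}$$

*Scaling.* The problem has $L=32$ and $R=\sqrt{6D}$. Rescaling the variables and the values gives any prescribed $L$ and $R$.

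By (10) and (13), $N-1$ evaluations do not suffice for the constrained problem when $\Lambda^2\ge CN^{1/\alpha}\ln^6N$. By (10) and (14), they do not suffice for the unconstrained problem when $\Lambda\ge CN^{1/\alpha}\ln^5N$. Taking the largest such $N$ in each case proves the theorem. ∎

**Remark 3.** Each equation of these systems involves at most $d+2$ unknowns, and the sparsity pattern is known to the method. Since one evaluation determines $T(w)$, Theorem 4.6 also bounds the number of calls to $T$. It therefore applies to the method of [11] with any deterministic choice of direction and inertial parameter.

## Conclusion.

For equations built from monotone Lipschitz elements of a fixed size $d\ge2$, the deterministic evaluation exponent is $2(d-1)/(d+1)$ with a convex constraint and $(d-1)/(d+1)$ without one, up to polylogarithmic factors. Such structure always permits a polynomial improvement over the bounds for projection and anchoring methods, and one linear inequality doubles the exponent.

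The upper bounds require access to the individual elements, each of which must be monotone. Algorithm 2.3 also stores up to $(1+2/h)^{2d}$ weights per element, so we make no claim about its practical speed. We have not determined whether randomization improves the exponents, or whether a method with low storage attains them.
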